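\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[left=34mm,right=34mm,top=33mm,bottom=25mm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\hg}{\hat{g}}
\newcommand{\bg}{\bar{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{ThriftGrad: Full-Matrix Composite Regret\\ from Logarithmically Many Proximal Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

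\begin{abstract}
The regret bounds of adaptive gradient methods do not depend on the composite regularizer, but their running times do: with the $\ell_1$ norm, CompAdaGrad solves a LASSO problem in every round. We ask how often a learner has to consult its regularizer at all. For gradients in a $k$-dimensional subspace of $\real^n$, we give a deterministic method, ThriftGrad, that takes only $O(k^5 \log (2k) \log T)$ Euclidean proximal steps \emph{in total} over $T$ rounds. Against an adaptive adversary, and for any convex regularizer with bounded domain, it attains regret $O(\sqrt{T})$ for convex losses, the trace bound of full-matrix AdaGrad, or $O(k \log T)$ for exp-concave losses, according to the choice of metric. When the regularizer is a constraint, linear optimization can replace the proximal step. This gives projection-free learning at the optimal rates with a number of oracle calls logarithmic, rather than polynomial, in $T$. Finally, we show that $\Omega(k \log T / \log k)$ calls are needed even for regret $T^{0.99}$. For every fixed $k \geq 2$, the number of calls required is therefore $\Theta(\log T)$.
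\end{abstract}

\section{Introduction}
\label{sec:intro}

An online learner in high dimension usually works with two very different objects. One is a stream of losses, which are new in each round and may be adversarial. The other is a regularizer or constraint, which encodes prior knowledge such as sparsity and never changes. Composite mirror descent combines them by solving an optimization problem involving the regularizer after every loss. Often most of the computation goes to this fixed part of the problem.

The cost is most visible when the metric is not diagonal. Full-matrix AdaGrad \citep{duchi2011} and the Online Newton Step \citep{hazan2007} need a proximal step in a changing Mahalanobis norm. CompAdaGrad \citep{mehta2016} confines the full matrix to a $k$-dimensional subspace, with the aim of exploiting gradients of low dimension. Its regret bound holds for every regularizer, but each regularizer needs its own solver. For the $\ell_1$ norm, the method runs LARS once per round, and LARS can take exponentially many steps on general inputs \citep{mairal2012}.

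Considerable effort has gone into making the individual update cheaper. \citet{becker2019} reduce a proximal step in a diagonal-plus-low-rank metric to low-dimensional root finding, where each evaluation is a diagonal proximal step. Other work removes the Mahalanobis projection from the Online Newton Step \citep{mhammedi2023,ons2026}. Here we look at the game as a whole: how many ordinary proximal steps does a learner need over $T$ rounds in order to keep its full-matrix regret bound? We show that, for $k$-dimensional gradients, $\mathrm{poly}(k) \log T$ steps suffice and the factor $\log T$ is necessary. For the $\ell_1$ norm, $T$ LASSO problems are thus replaced by $\mathrm{poly}(k) \log T$ soft-thresholdings. Taking $k = n$ removes the assumption on the gradients.

The closest earlier bounds concern constraints accessed by linear optimization or projection.
\begin{enumerate}
\item Online Frank-Wolfe has regret $O(T^{3/4})$ with $T$ calls \citep{hazan2012}. For exp-concave losses with $k$-dimensional gradients, \citet{garber2023} obtain $\tilde{O}(k^{2/3} T^{2/3})$ with $O(T)$ calls. One can also group the rounds into $N$ blocks and compute one accurate update per block, but this multiplies the optimal bounds by $\sqrt{T/N}$ for convex losses and by $T/N$ for exp-concave ones.
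\item For linear losses and an oblivious adversary, Follow the Lazy Leader has regret of order $\sqrt{T}$ with order $\sqrt{T}$ calls in expectation \citep{kalai2005}.
\item Polylogarithmic counts are known for \emph{stochastic} problems \citep{zhang2013,ito2019}, where the optimum stays in one place.
\end{enumerate}
To our knowledge, no earlier method for general convex sets and adversarial losses has optimal regret with $T^{o(1)}$ calls, even in fixed dimension. Our count has a large power of $k$, so the improvement concerns horizons that are long compared with $k$.

An adversary can keep moving the best point in hindsight into unexplored parts of the domain, so such a bound may look implausible. However, a learner can profit from that movement. ThriftGrad plays inside a small region already known to be feasible, and it leans slightly in the direction in which it is being pushed. If it is pushed out of the region, it has gained on its regret bound, and it stakes the gain in the next region. The gains compound and cannot exceed a polynomial in $T$, so there are only logarithmically many exits.

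Several ingredients are borrowed. Logarithmic barriers keep online iterates feasible in \citet{abernethy2008} and \citet{mhammedi2023}. Negative regret pays for restarts in \citet{zimmert2022}, and reinvested gains drive coin betting \citep{orabona2016}. Our use of a new inequality is a form of the simplices method of \citet{yamnitsky1982}, and our alternative between a cut and an inscribed ball follows shallow-cut rounding \citep{grotschel1988}. What we add is a single potential that increases both when an inequality is found and when the learner is forced to move.

Section~\ref{sec:method} derives the method and Section~\ref{sec:regret} states its guarantees. Section~\ref{sec:computations} describes its subroutines and counts their calls, and Section~\ref{sec:lower} gives the lower bound. The proofs are collected in the appendix.

\section{ThriftGrad: The Slack, the Certificate, and the Epoch}
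\label{sec:method}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2$ for $x^T A x$, and $\ball$ for the unit ball of $\real^k$. The matrix $\Pi \in \real^{k \times n}$ has orthonormal rows; an unscaled subsampled Hadamard transform is one example. We set $d := k+2$ and $r := 1/(4d)$.

\paragraph{The composite game.}
Let $\varphi : \real^n \to [0,\infty]$ be closed and convex, with $\varphi(0) = 0$ and with domain contained in the unit ball. For $t = 1, \ldots, T$:
\begin{enumerate}[label=(\arabic*)]
\item Learner plays $x_t \in \real^n$.
\item Nature, having seen $x_t$, selects a convex loss $f_t$ and reveals $g_t \in \partial f_t(x_t)$, with $\|g_t\| \leq 1$.
\item Learner pays $f_t(x_t) + \varphi(x_t)$.
\end{enumerate}
We assume that every $g_t$ lies in the row space of $\Pi$, and we put $\tg_t := \Pi g_t$. By convexity, the regret against $x^* \in \dom \varphi$ is at most
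\begin{align*}
\regret(x^*) := \sum_{t=1}^T \bigl( \langle g_t, x_t - x^* \rangle + \varphi(x_t) - \varphi(x^*) \bigr) .
\end{align*}

Learner has access to $\varphi$ only through \emph{calls}. A call takes $q \in \real^n$ and $\sigma > 0$, and returns the point $\argmin_x \{ \varphi(x) + \sigma \|x - q\|^2 \}$ together with the value of $\varphi$ there. For $\lambda \|\cdot\|_1$ restricted to the unit ball, this is a soft-thresholding followed by a rescaling.

\paragraph{The metric.}
The method is parameterized by $k \times k$ matrices
\begin{align} \label{eqn:metrics}
A_0 = 0, \qquad \Lambda^{-1} I \preceq A_1 \preceq A_2 \preceq \cdots \preceq A_T \preceq \Lambda I ,
\end{align}
where $\Lambda \geq \max\{T, k, 2\}$ is known. Each $A_t$ may be chosen after seeing $g_t$.

\paragraph{The compressed set.}
With $\rho := \Lambda^{-3}/10$, define
\begin{align} \label{eqn:Z}
Z := \bigl\{ (\Pi x + \zeta, \, v) \,:\, x \in \dom \varphi, \ \zeta \in \rho \ball, \ v \geq \varphi(x) + \rho \|x\|^2 \bigr\} \subseteq \real^k \times \real .
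\end{align}
We write points as $u = (z,v)$, and we call the coefficient of $v$ in an affine function its \emph{slope}. The set $Z$ is closed, convex, and closed under increasing $v$. With $B = 2$, it satisfies
\begin{align} \label{eqn:sandwich}
\rho \ball \times \real_+ \ \subseteq \ Z \ \subseteq \ \bigl( [-2,2]^k \cap B \ball \bigr) \times \real_+ .
\end{align}
A function $\langle b, z \rangle + \beta v$ with $\beta > 0$ can be minimized exactly over $Z$ with one call: use $\sigma = \rho$ and $q = -\Pi^T b / (2 \beta \rho)$ to obtain $x$, and minimize over $\zeta$ directly. We store each minimizer together with its $x$.

ThriftGrad selects points $y_t = (z_t, v_t)$ that lie on or vertically above a convex combination of stored minimizers. It plays the same combination $x_t$ of their $x$'s, so that
\begin{align} \label{eqn:lift}
\|\Pi x_t - z_t\| \leq \rho \qquad \text{and} \qquad \varphi(x_t) \leq v_t .
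\end{align}

\paragraph{The slack and its certificate.}
The updates will use corrected gradients $\hg_t$, defined below. Let $Q_t(z) := \frac{1}{2} \sum_{j \leq t} \|z - z_j\|^2_{A_j - A_{j-1}}$. The \emph{slack} after round $t$ is the amount by which the regret against $u = (z,v)$ falls short of the bound we are aiming for:
\begin{align} \label{eqn:slack}
S_t(u) := (4k+1) \rho + Q_t(z) + \frac{1}{2} \sum_{j \leq t} \|\hg_j\|^2_{A_j^{-1}}
 - \sum_{j \leq t} \bigl( \langle \tg_j, z_j - z \rangle + v_j - v \bigr) .
\end{align}
Our task is to keep this explicit quadratic nonnegative on the largely unknown set $Z$. A \emph{certificate} at time $t$ is an identity
\begin{align} \label{eqn:certificate}
S_t(u) = \frac{1}{2} \|z - a\|^2_{A_t} + \sum_{i=1}^d s_i(u) + C \qquad \text{for all } u \in \real^{k+1} ,
\end{align}
in which $a \in \real^k$, $C > 0$, and $s_1, \ldots, s_d$ are nonnegative on $Z$ and form a basis of the affine functions on $\real^{k+1}$. Identifying each $s_i$ with its $d$ coefficients, we define the \emph{potential} of the certificate as
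\begin{align*}
\Phi := \log |\det(s_1, \ldots, s_d)| + 8 d \log C .
\end{align*}

Put $w := C/(8d)$ and $\xi(u) := (s_i(u)/w - 1)_{i \leq d}$. The certificate is \emph{centered} if $\xi$ vanishes at a point whose $z$-part is $a$. It is \emph{ready} if, in addition, the set $Y$ of stored minimizers satisfies
\begin{align} \label{eqn:ready}
\{ u : \|\xi(u)\| \leq r \} \ \subseteq \ \conv(Y) + \bigl( \{0\} \times \real_+ \bigr) .
\end{align}
Every point on the left can then be played without a call. Section~\ref{sec:computations} gives a \emph{refresh} procedure that makes any certificate ready without lowering $\Phi$.

\paragraph{ThriftGrad.}
In the first round, play $x_1 = 0$ and set $y_1 = 0$ and $\hg_1 = \tg_1$. A certificate at time $1$ is given by $a = -A_1^{-1} \tg_1$, $C = \rho$, and
\begin{align} \label{eqn:initial}
s_i = \rho \, (2 + z^{(i)}) \quad (i \leq k), \qquad s_{k+1} = \rho \Bigl( 2k - \sum_{i \leq k} z^{(i)} \Bigr), \qquad s_{k+2} = v ,
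\end{align}
where $z^{(i)}$ is the $i$-th coordinate of $z$.

The remaining rounds are divided into epochs. An epoch that starts after round $t_0$ begins with a refresh, and the following quantities refer to the resulting certificate. Let $\ell := \sum_i s_i$, which has slope $t_0$, and let $\bg := \nabla_z \ell / t_0$. For $e \in \real^k$, let $y(e)$ be the point of the line $\{a + e\} \times \real$ at which $\|\xi\|$ is smallest. Since the certificate is centered, $\xi(y(e)) = L e$ for some matrix $L$. Set $M := \frac{w}{8} L^T L$. Starting from $e = 0$, in each round $t$ of the epoch play $y_t = y(e)$ and then update
\begin{align} \label{eqn:update}
\hg_t := \tg_t - \bg, \qquad e \leftarrow e - \alpha_t \, (A_t + M)^{-1} \hg_t ,
\end{align}
where $\alpha_t$ is the largest number in $[0,1]$ that keeps $\|Le\| \leq r$. The epoch ends when $\|Le\| = r$, which we call an \emph{exit}, or when $t = \min\{2 t_0, T\}$.

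The matrix $w L^T L$ is the curvature of the barrier $-w \sum_i \log s_i$ at the center. Using only one eighth of it makes the learner move further than a barrier method would. This is the source of the gain at an exit.

\section{Regret Bounds}
\label{sec:regret}

Our benchmark is composite mirror descent with the compressed divergence $\frac{1}{2} \|\Pi (x - x_t)\|^2_{A_t}$, which solves a problem involving $\varphi$ in every round. Its standard guarantee (cf.~Proposition~3 of \citealp{duchi2011}) is
\begin{align} \label{eqn:benchmark}
\regret(x^*) \leq \frac{1}{2} \sum_{t=1}^T \|\Pi (x^* - x_t)\|^2_{A_t - A_{t-1}} + \frac{1}{2} \sum_{t=1}^T \|\tg_t\|^2_{A_t^{-1}} .
\end{align}
ThriftGrad has a guarantee of the same form.

\begin{theorem} \label{thm:main}
For every regularizer and adversary as above, and all matrices satisfying \eqref{eqn:metrics}, ThriftGrad makes $O(k^5 \log(2k) \log \Lambda)$ calls in total. For every $x^* \in \dom \varphi$,
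\begin{align*}
\regret(x^*) \leq \frac{1}{2} \sum_{t=1}^T \|\Pi (x^* - x_t)\|^2_{A_t - A_{t-1}}
 + 33 \sum_{t=1}^T \|\tg_t\|^2_{A_t^{-1}}
 + 256 \sum_{t=1}^T \frac{\|A_t - A_{t-1}\|}{t} + \frac{1}{\Lambda} .
\end{align*}
If $\varphi$ is the indicator of a set, the same holds when a call means minimizing a linear function over that set.
\end{theorem}

Neither bound involves $n$ or any smoothness or roundness of $\varphi$. The first sum has the same coefficient as in \eqref{eqn:benchmark}, so curvature of the losses can cancel it. The third sum does not change the order of the bound for the usual metrics.

\begin{corollary} \label{cor:rates}
Let $T \geq \max\{k,2\}$ and $G_t := \sum_{j \leq t} g_j g_j^T$. Each of the following regret bounds is attained with $O(k^5 \log(2k) \log T)$ calls.
\begin{enumerate}[label=(\alph*)]
\item $O(\sqrt{T})$, using $A_t = \sqrt{T} I$.
\item $O\bigl( \tr \bigl( (\Pi G_T \Pi^T)^{1/2} \bigr) + 1/T \bigr)$, using CompAdaGrad's matrix $A_t = (\Pi G_t \Pi^T + T^{-4} I)^{1/2}$.
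\item $O\bigl( \frac{k}{\gamma} \log T \bigr)$ for $\kappa$-exp-concave losses, using $A_t = I + \gamma \Pi G_t \Pi^T$ with $\gamma = \min\{1/16, \kappa/2\}$.
\end{enumerate}
In (c), Learner need not know $\Pi$. It is enough that the gradients span at most $k$ dimensions.
\end{corollary}

Both results are proved in Appendix~\ref{appendix:regret}. The calls come in bursts between epochs. If only one call per round is allowed, Learner can play $0$ and ignore the feedback while a refresh is in progress. This adds at most one unit of regret per call.

\section{Computations}
\label{sec:computations}

We now describe the refresh and show that both it and the epochs raise the potential. The lemmas of this section are proved in Appendix~\ref{appendix:computational}.

\subsection{Refreshing a certificate}

The first step of a refresh needs no access to $\varphi$.

\begin{lemma} \label{lemma:center}
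Among the certificates obtained from a given one by multiplying the $s_i$ by positive numbers and changing $a$ and $C$, there is one of largest potential. It is centered, and it is the solution of an explicit convex program in $d$ variables.
\end{lemma}

The second step looks for an inequality that is valid on $Z$ and passes close to the center or cuts it off. If none is found, the minimizers collected during the search surround the center.

\begin{lemma} \label{lemma:search}
Given a centered certificate, $O(d^2 \log d)$ calls suffice either to make it ready or to find a certificate whose potential is larger by at least $1/(1024 d^2)$.
\end{lemma}

We call the second outcome a \emph{cut}. A refresh alternates Lemmas~\ref{lemma:center} and~\ref{lemma:search} until the certificate is ready.

\subsection{Counting the calls}

The next lemma is the central step. It says that movement raises the potential, whatever its direction and however large the individual gradient steps are.

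\begin{lemma} \label{lemma:epoch}
Suppose that an epoch starts after round $t_0$ and is stopped after round $t$ with displacement $e$. Without any calls, we can form a certificate at time $t$ for which the change in potential since the refresh is at least
\begin{align*}
\frac{\|Le\|^2}{32} - 3d \, \frac{t - t_0}{t_0} .
\end{align*}
\end{lemma}

On the other hand, the potential has little room to grow.

\begin{lemma} \label{lemma:range}
The certificate \eqref{eqn:initial} has $\Phi \geq -O(d \log \Lambda)$. Every certificate arising in the run has $\Phi \leq O(d \log \Lambda)$.
\end{lemma}

Since $t \leq 2t_0$ throughout an epoch, the ratios $(t - t_0)/t_0$ sum to at most $\sum_{t \leq T} 2/t$. The negative terms in Lemma~\ref{lemma:epoch} therefore total $O(d \log T)$. Each cut and each exit contributes at least $1/(1024 d^2)$, so there are $O(d^3 \log \Lambda)$ of them. At most $1 + \log_2 T$ epochs end without an exit. Hence Lemma~\ref{lemma:search} is invoked $O(d^3 \log \Lambda)$ times, and the number of calls is
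\begin{align} \label{eqn:count}
O(d^5 \log d \, \log \Lambda) .
\end{align}

The remaining work in $\real^n$ is $O(nk)$ per round and per call, since by Carath\'eodory's theorem each $x_t$ combines $O(k)$ stored vectors. Only the $O(d^2 \log d)$ minimizers from the latest search are kept. Everything else consists of explicit convex problems of size $\mathrm{poly}(k)$. As is customary for mirror descent updates, we take these to be solved exactly.

\section{A Lower Bound}
\label{sec:lower}

Logarithmically many calls remain necessary even if one accepts a far weaker regret bound.

\begin{theorem} \label{thm:lower}
There is a universal constant $c > 0$ with the following property. Let $\varepsilon \in (0,1)$, $k \geq 2$, and $T \geq (100k)^{120/\varepsilon}$. There are $n$ and $\Pi$ such that every randomized learner making at most
\begin{align*}
c \, \varepsilon \, k \log T / \log k
\end{align*}
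calls has expected regret greater than $T^{1-\varepsilon}$ on some instance. In this instance, $\varphi$ is the indicator of a polytope, and the losses are $1$-exp-concave and fixed in advance.
\end{theorem}

The proof, in Appendix~\ref{appendix:lower}, hides the vertices of a simplex by a random rotation in very high dimension, a standard device for oracle lower bounds \citep[see][]{woodworth2016}. The losses then disclose the best vertex a few bits at a time. That vertex has zero loss in every round, so the learner cannot gain on it.

\section{Conclusion}

For gradients of fixed dimension $k \geq 2$, we have shown that $\Theta(\log T)$ Euclidean proximal steps are necessary and sufficient for the standard regret bounds of composite online learning, including the full-matrix ones. Two questions remain. The exponent of $k$ in the number of calls lies between $1$ and $5$, and we have not determined it. Also, we have treated only the compressed part of CompAdaGrad. If the gradients leave the subspace, running ThriftGrad on their projections adds at most $2 \sum_t \|(I - \Pi^T \Pi) g_t\|$ to $\regret(x^*)$. We do not know whether one further diagonal proximal step per round would recover the diagonal AdaGrad bound on the complement.

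\appendix

\section{Proofs}

\subsection{Proofs of the regret bounds}
\label{appendix:regret}

\paragraph{The corrected gradients.}
We first prove an estimate that is also used in Lemma~\ref{lemma:range}. Consider a round $t$ of an epoch that starts after round $t_0$. Differentiating \eqref{eqn:slack} and \eqref{eqn:certificate} in $z$ at $z = a$ gives
\begin{align*}
t_0 \, \bg = \sum_{j \leq t_0} \tg_j + \nabla Q_{t_0}(a) .
\end{align*}
The certificate is ready, so its center lies in $Z$, as do all the $y_j$. Hence $\|a - z_j\| \leq 2B$. Because $Q_{t_0}$ is a nonnegative quadratic with Hessian $A_{t_0}$,
\begin{align*}
\|\nabla Q_{t_0}(a)\|^2_{A_{t_0}^{-1}} \leq 2 Q_{t_0}(a) \leq 4 B^2 \sum_{j \leq t_0} \|A_j - A_{j-1}\| .
\end{align*}
The matrices $A_j^{-1}$ decrease and $t_0 \geq t/2$, so
\begin{align*}
\|\bg\|^2_{A_t^{-1}} \leq 8 \Bigl( \frac{1}{t} \sum_{j \leq t} \|\tg_j\|_{A_j^{-1}} \Bigr)^2 + \frac{32 B^2}{t^2} \sum_{j \leq t} \|A_j - A_{j-1}\| .
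\end{align*}
We sum this over the rounds, using Hardy's inequality $\sum_t (\frac{1}{t} \sum_{j \leq t} b_j)^2 \leq 4 \sum_t b_t^2$ and the bound $\sum_{t \geq j} t^{-2} \leq 2/j$. Since $\frac{1}{2} \|\hg_t\|^2_{A_t^{-1}} \leq \|\tg_t\|^2_{A_t^{-1}} + \|\bg\|^2_{A_t^{-1}}$, at every time $\tau$ reached by the method we have
\begin{align} \label{eqn:hardy}
\frac{1}{2} \sum_{t \leq \tau} \|\hg_t\|^2_{A_t^{-1}} \leq 33 \sum_{t \leq \tau} \|\tg_t\|^2_{A_t^{-1}} + 64 B^2 \sum_{t \leq \tau} \frac{\|A_t - A_{t-1}\|}{t} .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of calls is \eqref{eqn:count}. The method holds a certificate at time $T$, so $S_T \geq 0$ on $Z$. Apply this at $u^* = (\Pi x^*, \varphi(x^*) + \rho) \in Z$. Together with \eqref{eqn:lift}, it gives
\begin{align*}
\regret(x^*) \leq (4k + 1 + 2T) \rho + Q_T(\Pi x^*) + \frac{1}{2} \sum_{t=1}^T \|\hg_t\|^2_{A_t^{-1}} .
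\end{align*}
Replacing each $z_t$ by $\Pi x_t$ in $Q_T(\Pi x^*)$ changes it by at most $3 \rho \sum_t \|A_t - A_{t-1}\| \leq 3 \rho k \Lambda$. All terms involving $\rho$ add up to at most $10 \rho \Lambda^2 = 1/\Lambda$. The bound now follows from \eqref{eqn:hardy} with $B = 2$.

If $\varphi$ is the indicator of $X$ and calls are linear minimizations, use $Z = (\Pi X + \rho \ball) \times \real_+$. This set has all the properties listed after \eqref{eqn:Z}, so the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In each case we may take $\Lambda = T^2$. Part (a) follows by substitution.

For (b), the first and third sums in Theorem~\ref{thm:main} are $O(\tr A_T)$. The second is at most $2 \tr ((\Pi G_T \Pi^T)^{1/2})$ by Lemma~10 of \citet{duchi2011}. Finally, $\tr A_T \leq \tr ((\Pi G_T \Pi^T)^{1/2}) + 1/T$.

For (c), put $q_t := \langle g_t, x_t - x^* \rangle$. We use two bounds of \citet{hazan2007}:
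\begin{align} \label{eqn:hak}
f_t(x_t) - f_t(x^*) \leq q_t - \frac{\gamma}{2} q_t^2
\qquad \text{and} \qquad
\sum_{t=1}^T \|\tg_t\|^2_{A_t^{-1}} \leq \frac{k}{\gamma} \log (1 + \gamma T) .
\end{align}
The first term in Theorem~\ref{thm:main} is $\frac{1}{2} \|\Pi x^*\|^2 + \frac{\gamma}{2} \sum_t q_t^2$, and the third is $O(1 + \gamma \log T)$. This proves (c) when $\Pi$ is known.

Otherwise, build the rows of $\Pi$ by Gram-Schmidt as the gradients arrive, and pad $\tg_t$ with zeros. While the known rows form a $j \times n$ matrix $\Pi^{(j)}$, replace $\Pi x$ in \eqref{eqn:Z} by $(\Pi^{(j)} x, \omega)$, with $\omega$ ranging over $[-1,1]^{k-j}$. These sets decrease with $j$, satisfy \eqref{eqn:sandwich} with $B = 2 \sqrt{k}$, and still admit linear minimization with one call. Certificates remain valid when the set shrinks. After a round that reveals a new row, stop the current epoch, if there is one, and pass to the next set. This adds at most $k$ epochs.

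Let $z^*$ be $\Pi x^*$ for the final $\Pi$, padded with zeros, and put $q_t' := \langle \tg_t, z_t - z^* \rangle$. We have $|q_t - q_t'| \leq \rho$, except in the at most $k$ rounds that reveal a row, where both numbers are $O(1)$. Replacing $q_t$ by $q_t'$ in \eqref{eqn:hak} therefore costs $O(k)$ in total. Moreover, $Q_T(z^*) = \frac{1}{2} \|z^*\|^2 + \frac{\gamma}{2} \sum_t (q_t')^2$. The inequality $S_T(z^*, \varphi(x^*) + \rho) \geq 0$ and \eqref{eqn:hardy} now bound the regret by
\begin{align*}
O \Bigl( k + \frac{k}{\gamma} \log T + B^2 (1 + \gamma \log T) \Bigr) = O \Bigl( \frac{k}{\gamma} \log T \Bigr) .
\end{align*}
\end{proof}

\subsection{Proofs of the computational results}
\label{appendix:computational}

We repeatedly use the inequality $\log(1+x) \geq x - x^2$, valid for $|x| \leq 1/2$. For $c \in \real^d$, we write $h_c := \sum_i c_i s_i$. Every affine function has exactly one such representation.

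\begin{proof}[Proof of Lemma~\ref{lemma:center}]
Consider all triples $(c, a', C')$ with $c \geq 0$, $C' \geq 0$, and $S_t = \frac{1}{2} \|z - a'\|^2_{A_t} + h_c + C'$. They form a closed set. At an interior point of $Z$ every $s_i$ is positive, and evaluating the identity there shows that the set is bounded. So $(C')^{8d} \prod_i c_i$ attains a maximum, which is positive. On the hyperplane where $h_c$ has slope $t$, the value $C' = \min_u (S_t - h_c)(u)$ is a concave quadratic in $c$. Maximizing $\sum_i \log c_i + 8d \log C'$ is thus a convex program.

Rename the optimal certificate $(s, a, C)$, and define a linear functional $\mu$ on affine functions by $\mu(h_c) := \sum_i c_i$. For small $e$ and $\delta$, write
\begin{align*}
h_c = \langle A_t e, z - a \rangle - \tfrac{1}{2} \|e\|^2_{A_t} + \delta .
\end{align*}
Then the functions $(1 + c_i) s_i$, the point $a + e$, and the constant $C - \delta$ form a certificate. Its potential differs from the optimal one by $\mu(h_c) - \delta / w + O(\|e\|^2 + \delta^2)$. Optimality forces $\mu(1) = 1/w$ and $\mu(z^{(i)} - a^{(i)}) = 0$ for all $i$. It follows that $w \mu$ is evaluation at the point $y = (a, w \mu(v))$. In particular, $s_i(y) = w \mu(s_i) = w$ for every $i$.
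\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:search}]
Let $\beta := 1/(16 d)$, and for $j \leq d$ let
\begin{align*}
\mathcal{C}_j := \Bigl\{ c \in \real^d : \|c\| \leq 1, \ \sum_{i \neq j} c_i \leq -\beta \Bigr\} .
\end{align*}

\emph{Making a cut.}
Suppose that $c \in \mathcal{C}_j$ and $h_c \geq 0$ on $Z$. With $\eta := \beta/2$, define
\begin{align*}
s_i' := (1 - \eta c_i) s_i \quad (i \neq j), \qquad s_j' := (1 - \eta c_j) s_j + \eta h_c .
\end{align*}
These functions are nonnegative on $Z$ and have the same sum as the $s_i$. Since $s_j' = s_j + \eta \sum_{i \neq j} c_i s_i$, the determinant is multiplied by $\prod_{i \neq j} (1 - \eta c_i)$. The potential rises by at least $\eta \beta - \eta^2 = 1/(1024 d^2)$.

\emph{Searching for a cut.}
We use the cutting-plane method of \citet{vaidya1996} in the following form. The method queries points of $\real^d$, and each query is answered by a closed halfspace that does not contain it in its interior. After $O(d \log (d/\varrho))$ queries, the intersection of the answers with the unit ball contains no ball of radius $\varrho$.

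Start with $Y$ empty and run the method once for each $j$, with $\varrho = 1/(32 d^2)$. Answer a query $c$ as follows.
\begin{enumerate}[label=(\roman*)]
\item If $c \notin \mathcal{C}_j$, return a halfspace that contains $\mathcal{C}_j$ but not $c$.
\item Otherwise, if $h_c$ has slope at most $0$, return the halfspace of those $c'$ for which $h_{c'}$ has nonnegative slope.
\item Otherwise, use one call to find a minimizer $u$ of $h_c$ over $Z$. If $h_c(u) \geq 0$, make a cut and stop. If not, add $u$ to $Y$ and return $\{ c' : h_{c'}(u) \geq 0 \}$.
\end{enumerate}
This takes $O(d^2 \log d)$ calls in all.

\emph{If no cut is found.}
Let $\mathcal{K}$ be the convex cone of all $c$ such that $h_c$ has nonnegative slope and is nonnegative on $Y$. It contains $\real^d_+$, because each $s_i$ is nonnegative on $Z$ and $Z$ is closed upward. No set $\mathcal{K} \cap \mathcal{C}_j$ contains a ball of radius $\varrho$.

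We claim that every unit vector $c \in \mathcal{K}$ has $\sigma := \sum_i c_i > r$. Suppose instead that $\sigma \leq 1/(4d)$, and let $c_j$ be the largest coordinate. If $c_j \geq 0$, then $1 \leq \|c\|_1 \leq 2 d c_j - \sigma$, and so
\begin{align*}
c_j - \sigma \geq \frac{1}{2d} - \sigma \Bigl( 1 - \frac{1}{2d} \Bigr) \geq \frac{1}{4d} .
\end{align*}
If $c_j < 0$, then $c_j - \sigma = \sum_{i \neq j} |c_i| \geq 1/2$. In both cases $\sum_{i \neq j} c_i \leq -1/(4d)$. Hence the cube $c/2 + [0, 2 \varrho]^d$ lies in $\mathcal{K} \cap \mathcal{C}_j$, which is a contradiction.

Now let $\|\xi(u)\| \leq r$. For every unit vector $c \in \mathcal{K}$, the claim gives $h_c(u) = w (\sum_i c_i + \langle c, \xi(u) \rangle) > 0$. Thus every affine function that has nonnegative slope and is nonnegative on $Y$ is also nonnegative at $u$. By the separation theorem, \eqref{eqn:ready} holds.
\end{proof}

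\begin{proof}[Proof of Lemma~\ref{lemma:epoch}]
Throughout, $a$, $s_i$, $w$, and $C = 8dw$ belong to the ready certificate at time $t_0$. For $e \in \real^k$, define
\begin{align*}
\Delta_e(u) := -\langle M e, z - a \rangle + \tfrac{1}{2} \|e\|_M^2 .
\end{align*}
Let $b \in \real^d$ be the vector of slopes of the $s_i$. The definition of $y(e)$ implies that $Le \perp b$ and that $\xi(u) - L(z - a)$ is a multiple of $b$. Writing $p := Le$, we obtain $\langle Me, z - a \rangle = \frac{w}{8} \langle p, \xi(u) \rangle$. That is,
\begin{align} \label{eqn:delta}
\Delta_e = -\frac{1}{8} \sum_i p_i s_i + \chi w , \qquad \text{where} \quad \chi := \frac{1}{8} \sum_i p_i + \frac{1}{16} \|p\|^2 .
\end{align}

\emph{The slack during the epoch.}
Let $e$ be the displacement after round $t$, and put $\nu_t := (t - t_0)/t_0 \in [0,1]$. We show by induction that
\begin{align} \label{eqn:invariant}
S_t = \frac{1}{2} \|z - a_t\|^2_{A_t} + \Delta_e + (1 + \nu_t) \ell + C_t , \qquad C_t \geq C - 2 d w \nu_t ,
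\end{align}
for a constant $C_t$ and a point $a_t$, where $a_t = a + e$ unless round $t$ is an exit. For $t = t_0$ this is \eqref{eqn:certificate}.

Suppose that round $t$ starts with displacement $e$, so that $z_t = a_{t-1} = a + e$. We have $\ell(u) - \ell(y_t) = t_0 (v - v_t + \langle \bg, z - z_t \rangle)$. Therefore \eqref{eqn:slack} gives
\begin{align*}
S_t - S_{t-1} = \frac{1}{2} \|z - z_t\|^2_{A_t - A_{t-1}} + \langle \hg_t, z - z_t \rangle + \frac{1}{2} \|\hg_t\|^2_{A_t^{-1}} + \frac{\ell - \ell(y_t)}{t_0} .
\end{align*}
Since $\|\xi(y_t)\| \leq r$, we have $\ell(y_t) \leq 2dw$. The last term is thus accounted for by the increase from $\nu_{t-1}$ to $\nu_t$.

Let $\delta := -\alpha_t (A_t + M)^{-1} \hg_t$ be the step in \eqref{eqn:update}, and set $a_t := z_t - A_t^{-1} (\hg_t + M \delta)$. Then $\Delta_e - \Delta_{e + \delta} = \langle M \delta, z - z_t \rangle - \frac{1}{2} \|\delta\|_M^2$. Completing the square yields
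\begin{align*}
\frac{1}{2} \|z - z_t\|^2_{A_t} + \langle \hg_t, z - z_t \rangle + \frac{1}{2} \|\hg_t\|^2_{A_t^{-1}} + \Delta_e
= \frac{1}{2} \|z - a_t\|^2_{A_t} + \Delta_{e + \delta} + \frac{E}{2} ,
\end{align*}
where
\begin{align*}
E := \|\hg_t\|^2_{A_t^{-1}} - \|\hg_t + M \delta\|^2_{A_t^{-1}} - \|\delta\|^2_M .
\end{align*}
As a function of $\alpha_t$, the constant $E$ is concave and vanishes at $0$. At $\alpha_t = 1$ we have $\hg_t + M \delta = -A_t \delta$, so that $a_t = z_t + \delta$ and $E = \|\hg_t\|^2_{A_t^{-1}} - \|\hg_t\|^2_{(A_t + M)^{-1}} \geq 0$. Hence $E \geq 0$ for all $\alpha_t \in [0,1]$. A value $\alpha_t < 1$ occurs only at an exit, and this completes the induction.

\emph{The new certificate.}
When the epoch stops, write $\nu$ for $\nu_t$ and substitute \eqref{eqn:delta} into \eqref{eqn:invariant}. As $\|p\| \leq r$, the result is a certificate with
\begin{align*}
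s_i' = \Bigl( 1 + \nu - \frac{p_i}{8} \Bigr) s_i
\qquad \text{and} \qquad
C' \geq C \Bigl( 1 + \frac{\chi - 2 d \nu}{8d} \Bigr) .
\end{align*}
The log-determinant changes by at least
\begin{align*}
\sum_i \log \Bigl( 1 - \frac{p_i}{8} \Bigr) \geq -\frac{1}{8} \sum_i p_i - \frac{\|p\|^2}{64} .
\end{align*}
Next, $|\chi| \leq \sqrt{d} \, \|p\| / 4$, and hence $|\chi - 2 d \nu| \leq 4d$. The term $8d \log C$ changes by at least
\begin{align*}
\chi - 2 d \nu - \frac{2 \chi^2 + 8 d^2 \nu^2}{8d} \geq \chi - \frac{\|p\|^2}{64} - 3 d \nu .
\end{align*}
When the two bounds are added, the terms linear in $p$ cancel, leaving $\|p\|^2 / 32 - 3 d \nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:range}]
In \eqref{eqn:initial}, the determinant has absolute value $4k \rho^{k+1}$ and $C = \rho$. This gives the lower bound.

For the upper bound, consider the set $\rho \ball \times [0,1] \subseteq Z$. By \eqref{eqn:metrics}, \eqref{eqn:hardy}, and $v_j \geq 0$, the slack \eqref{eqn:slack} is at most $\Lambda^{O(1)}$ on this set. All terms of \eqref{eqn:certificate} are nonnegative there, so $C$ and each $s_i$ lie between $0$ and $\Lambda^{O(1)}$. The coefficients of each $s_i$ are then at most $\Lambda^{O(1)} / \rho = \Lambda^{O(1)}$ in absolute value. Hadamard's inequality gives $\Phi \leq O(d \log \Lambda)$.
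\end{proof}

\subsection{Proof of the lower bound}
\label{appendix:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\begin{align*}
m := k - 1, \quad \theta := \frac{1}{100 m}, \quad J := \Bigl\lfloor \frac{\varepsilon \log T}{8 \log (100k)} \Bigr\rfloor, \quad P := \Bigl\lfloor \frac{m (J-1)}{5} \Bigr\rfloor - 1 .
\end{align*}
Then $J \geq 15$ and $P \geq mJ/20$. It suffices to give a random instance on which every deterministic learner making at most $N < P/4$ calls has expected regret greater than $T^{1 - \varepsilon}$.

\emph{The polytope.}
View a string $\sigma \in \{\pm 1\}^{mJ}$ as $J$ consecutive blocks $\sigma^1, \ldots, \sigma^J \in \{\pm 1\}^m$, and let $p(\sigma) := \sum_j \theta^j \sigma^j$. Put $n' := 2^{mJ} + P$. Let $U$ be a uniformly random matrix with orthonormal columns $U_\sigma \in \real^{n'}$, one for each string. Let $\varphi$ be the indicator of the simplex $X \subseteq \real^{k + n'}$ whose vertices are the origin and the points
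\begin{align*}
\bigl( p(\sigma), \ \|p(\sigma)\|^2, \ U_\sigma / 2 \bigr) .
\end{align*}
These points lie in the unit ball. Let $\Pi$ select the first $k$ coordinates, and call the other coordinates \emph{hidden}. A point of $X$ has unique weights $\lambda_\sigma \geq 0$ on the strings, with sum at most $1$, and its hidden part is $U \lambda / 2$.

\emph{The losses.}
Consider a prefix $\pi$ whose last bit lies in block $j \geq 2$ and which leaves $b < m$ bits of that block unspecified. Define $p(\pi)$ by padding with zeros. On the first $k$ coordinates $(p, \psi) \in \real^m \times \real$, define the affine function
\begin{align*}
h_\pi(p, \psi) := \psi - 2 \langle p(\pi), p \rangle + \|p(\pi)\|^2 - (b + 0.05) \theta^{2j} .
\end{align*}
At the vertex $\sigma$, it equals $\|p(\sigma) - p(\pi)\|^2 - (b + 0.05) \theta^{2j}$.

In a coordinate where some digit of $\sigma$ contradicts $\pi$, the vectors $p(\sigma)$ and $p(\pi)$ differ by at least $2 (1 - 2\theta) \theta^j$. In any other coordinate, they differ by an amount in $[1 - 2\theta, 1 + 2\theta] \, \theta^j$ if the $j$-th digit is unspecified, and by at most $2 \theta^{j+1}$ if it is specified. Summing the squares gives
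\begin{align*}
-0.09 \, \theta^{2j} \leq h_\pi \leq 0 \ \text{ at strings extending } \pi, \qquad h_\pi \geq 2.8 \, \theta^{2j} \ \text{ at all other strings}.
\end{align*}
The second bound also holds at the origin, because $j \geq 2$ and $\|p(\pi)\|^2 \geq m \theta^2 (1 - 2\theta)^2$.

Let $f_\pi := \frac{1}{8} \max\{h_\pi, 0\}^2$. On the unit ball, $|h_\pi|$ and $\|\nabla h_\pi\|$ are at most $1.1$. So $f_\pi$ is $1$-exp-concave there, and its gradients have norm at most $1$ and lie in the row space of $\Pi$. At any point of $X$ with weight less than $0.9$ on the extensions of $\pi$, we have $h_\pi \geq \theta^{2j} / 6$, and hence
\begin{align} \label{eqn:gap}
f_\pi \geq \theta^{4J} / 288 .
\end{align}

Draw a uniform string $\sigma^*$ independently of $U$. For $1 \leq i \leq P + 1$, let $\pi_i$ be its prefix of length $m + 5i$, and let $W_i$ be the set of extensions of $\pi_i$. Nature plays $P$ phases of $\lfloor T/P \rfloor$ rounds, using $f_{\pi_i}$ in phase $i$. Any remaining losses are zero. The vertex $\sigma^*$ has zero loss throughout, so the regret is nonnegative and equals Learner's total loss.

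\emph{Few calls give few directions.}
Fix $\sigma^*$. Let $E$ be the span of the hidden parts of all queries and answers so far. Conditionally on the transcript of calls, the law of $U$ is invariant under orthogonal maps that fix $E$ pointwise. This follows by induction on the calls. The next query is determined by the transcript, and its projection onto $X$ is equivariant under the orthogonal maps that fix both $E$ and the query. Conditioning on the answer therefore preserves invariance under those maps that also fix the answer.

Each play is determined by the final transcript, for which $\dim E \leq 2N$. Suppose that the hidden part of a play has a nonzero component in $E^\perp$. For the play to be in $X$, this component must lie in the projection of the range of $U$ onto $E^\perp$. That projection is a rotation-invariant random subspace of dimension at most $2^{mJ} < \dim E^\perp$, so the event has probability zero. Almost surely, then, the weight vectors of all feasible plays span at most $2N < P/2$ dimensions.

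\emph{Low regret needs many directions.}
Let $\lambda^i$ be the weight vector of the first feasible play in phase $i$ with weight at least $0.9$ on $W_i$. Set $\lambda^i = 0$ if there is no such play. The next five bits of $\sigma^*$ are independent of $(\pi_i, \lambda^i)$, so $\mathbb{E} \, \lambda^i(W_{i+1}) \leq 1/32$. Call $i$ \emph{good} if $\lambda^i(W_{i+1}) < 0.4$. By Markov's inequality, each $i$ fails to be good with probability less than $1/12$. By Markov's inequality again, at least $P/2$ indices are good with probability at least $5/6$.

If $i$ is good and $\lambda^i \neq 0$, then $\lambda^i(W_i \setminus W_{i+1}) > 1/2$. The sets $W_i \setminus W_{i+1}$ are disjoint. On such indices, the matrix with entries $\lambda^i(W_{i'} \setminus W_{i'+1})$ is therefore strictly diagonally dominant, and the vectors $\lambda^i$ are linearly independent. There can be only fewer than $P/2$ of them. Hence, with probability at least $5/6$, some $\lambda^i$ is zero.

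In that event, every play of phase $i$ either has infinite loss or satisfies \eqref{eqn:gap}. The expected regret is at least
\begin{align*}
\frac{5}{6} \Bigl\lfloor \frac{T}{P} \Bigr\rfloor \frac{\theta^{4J}}{288} \geq \frac{T^{1 - \varepsilon/2}}{700 P} > T^{1 - \varepsilon} ,
\end{align*}
where we used $700 P \leq 700 k J < (100k)^{4J} \leq T^{\varepsilon/2}$.
\end{proof}

\end{document}
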